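# Loss Landscapes Beyond Morse Homology: Critical Points and Extended Frege

Claude

*Autonomous unpublished manuscript*

## Abstract

Morse theory forces a loss on $\mathbb R^n$ to have a critical point above any regular sublevel set that is not contractible. We ask how hard it is to find one, when the sublevel set is fixed and the loss is given by a circuit. If the sublevel set has nontrivial homology, we show that the problem lies in the class of total search problems associated with Frege proofs. If it has the homology of a point, we prove that, after adding finitely many $L_2$-regularized parameters, the problem is hard for the class associated with extended Frege proofs. It is complete for that class whenever the fundamental group has a nontrivial finite quotient. In particular, one fixed domain built from the Poincaré homology sphere gives a critical point problem that is complete for extended Frege. We consider implications for saddle search, Morse homology, and proof complexity.

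## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a smooth loss that tends to infinity, and suppose that the low part of its landscape, $Z=\{f\le 0\}$, has been explored. If no critical point lies at or above level zero, then gradient flow retracts $\mathbb R^n$ onto $Z$. Hence

$$Z \text{ is not contractible}\ \Longrightarrow\ f \text{ has a critical point with } f\ge 0. \tag{1}$$

After describing the landscapes of regularized linear autoencoders, Kunin, Bloom, Goeva and Seed (2019) proposed Morse homology as a guide to general landscapes. In their picture one climbs from the minima through saddles of increasing index until the chain complex has the homology of a point. They remark that further, homologically trivial critical points may exist. They also recall the Poincaré homology sphere, on which homology undercounts the critical points of every Morse function.

These remarks separate two cases of (1). Morse homology detects the missing critical point when $Z$ has nontrivial reduced homology. It detects nothing when $Z$ is *acyclic*, meaning that $Z$ has the integral homology of a point. An acyclic $Z$ can still have a nontrivial fundamental group, and then (1) applies.

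We prove that these cases correspond to two central systems of propositional logic. Finding a critical point forced by homology is no harder than finding an error in a succinctly described Frege proof of a contradiction. Finding one forced only by the fundamental group is as hard as finding an error in an *extended* Frege proof, which may define new variables.

The key idea is that Boolean logic can be carried out inside the fundamental group of any acyclic complex. A proof of a contradiction then becomes an exponentially long contraction of the complex. We wind this contraction around a circle to obtain a loss whose gradient is small, outside $Z$, only where the proof is wrong.

### 1.1 Related work

Papadimitriou (1994) classified total search problems by the argument that guarantees a solution. Finding a first-order stationary point is complete for $\mathsf{PPAD}\cap\mathsf{PLS}$ on a box (Fearnley et al., 2022) and for $\mathsf{PLS}$ without constraints (Hollender and Zampetakis, 2023). Kontogiannis et al. (2026) prove $\mathsf{PLS}$-hardness for constrained second-order points. In all these problems, descent guarantees a solution. Algorithms for saddles guaranteed by topology include those of Barutello and Terracini (2007) and Pang (2010). Levitt and Ortner (2017) exhibit obstacles to the global convergence of common saddle search methods.

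The search classes of Frege and extended Frege proofs were studied by Kołodziejczyk et al. (2011) and Beckmann and Buss (2014, 2017). The Frege class already contains $\mathsf{PLS}$, $\mathsf{PPA}$ and $\mathsf{PPP}$, and Thapen (2024) suggests that it contains nearly every natural combinatorial total search problem. The complete problems for the extended Frege class in these works are consistency statements and local improvement games on labelled graphs.

Our construction uses several older ideas. Commutators serve as AND gates in Maurer and Rhodes (1965) and Barrington (1989), and Kuperberg and Samperton (2018) encode circuits in the fundamental groups of homology spheres. Thickening a map to an ambient homeomorphism is in the spirit of Barge and Martin (1990). Our use of a circle factor is modelled on the mapping torus trick of Mather (1965).

### 1.2 Our contributions

- In Section 2, we define the search problem, give the basic example, and state the Completeness Theorem.
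- In Section 3, we prove the upper bounds by collapsing a cubical grid.
- In Section 4, we prove hardness for every non-contractible acyclic domain. Two technical constructions are deferred to Appendix A.
- In Section 5, we discuss consequences for algorithms and for proof complexity.

## 2 Forced Critical Points

A *valley* is a nonempty set $\{F\le0\}$, where $F$ is a polynomial with rational coefficients that tends to infinity and has $0$ as a regular value. By polynomial approximation, every compact smooth domain is isotopic to a valley. The *stabilization* in $\mathbb R^n$ of a valley $U=\{F\le 0\}\subset\mathbb R^d$ is

$$Z=\{(p,p')\in\mathbb R^d\times\mathbb R^{n-d}: F(p)+|p'|^2\le0\}.$$

Stabilization adds $L_2$-regularized parameters and preserves the homotopy type.

**Definition 2.1.** Fix a valley $Z\subset\mathbb R^n$. An instance of $\mathrm{Crit}(Z)$ consists of a power of two $L$, written in binary and larger than a constant depending on $Z$, and a Boolean circuit. The circuit evaluates a function $f:\mathbb R^n\to\mathbb R$ to within $L^{-6}$ on the grid $L^{-3}\mathbb Z^n\cap[-2L,2L]^n$. We are promised that

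$$\{f\le0\}=Z,\qquad \nabla f\text{ is }L\text{-Lipschitz},\qquad f(x)=|x|^2\text{ for }|x|\ge L.$$

A solution is a grid point $x\notin Z$ with $|\nabla f(x)|\le 1/L$.

If $Z$ is not contractible, then a solution exists by (1) and rounding. All reductions are polynomial-time many-one reductions. A reduction to $\mathrm{Crit}(Z)$ must meet the promise, and a reduction from it may assume the promise. *Exponential* always means bounded by $2^{\mathrm{poly}}$ in the length of the instance.

### 2.1 The Poincaré valley

Embed the two-dimensional complex of the presentation

$$\langle a,b\mid a^5=(ab)^2,\ b^3=(ab)^2\rangle$$

in $\mathbb R^5$, and let $U$ be a valley isotopic to its regular neighborhood. This domain carries a Morse function with one minimum, two saddles of index one, and two of index two. The boundary map between the saddles is

$$\begin{pmatrix}3&-2\\-2&1\end{pmatrix},$$

which is invertible over $\mathbb Z$. These five critical points therefore account for all the homology of Euclidean space.

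However, $\pi_1(U)$ is the fundamental group of the Poincaré sphere, which has order $120$. So every loss with this valley has another critical point. We call the stabilization of $U$ in $\mathbb R^{42}$ the *Poincaré valley*.

### 2.2 Search problems from proofs

**Definition 2.2.** Fix an integer $w\ge3$. An instance of $\mathrm{Error}_w$ is a circuit describing an exponentially long list of definitions followed by claims.

- The $i$th *definition* sets the variable $z_i$ equal to a Boolean function of at most two earlier variables.
- A *claim* is a Boolean constraint on at most $w$ variables. It cites at most $w$ premises, each a definition or an earlier claim. It is *valid* if it follows logically from its premises.
- The last claim is the constant false.

A solution is an invalid claim.

The definitions determine an assignment, and the first claim that it falsifies is invalid. So the problem is total. Let $\mathsf{EF}$ be the class of search problems reducible to $\mathrm{Error}_w$ for some $w$.

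This is the consistency search problem for extended Frege proofs in its usual bounded-width form (see Cook and Reckhow, 1979). To pass to this form, set free variables to zero, name each occurrence of a subformula, and derive the equality of identical occurrences from the inside out. Conversely, a valid claim has a constant-size Frege derivation from its premises.

Let $\mathsf{FREGE}\subseteq\mathsf{EF}$ be the corresponding class for Frege proofs. Beckmann and Buss (2017) prove that the consistency search problems for Frege and extended Frege are many-one complete for the provably total NP search problems of the theories $U^1_2$ and $V^1_2$, respectively.

**Theorem 2.3 (Completeness Theorem).** *Let $U\subset\mathbb R^d$ be a non-contractible valley, and let $Z$ be its stabilization in $\mathbb R^n$, where $n\ge 7d+7$.*

1. *If $U$ is not acyclic, then $\mathrm{Crit}(Z)\in\mathsf{FREGE}$.*
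2. *If $U$ is acyclic, then $\mathrm{Crit}(Z)$ is $\mathsf{EF}$-hard.*
3. *If $U$ is acyclic and $\pi_1(U)$ has a nontrivial finite quotient, then $\mathrm{Crit}(Z)$ is $\mathsf{EF}$-complete.*

*In particular, $\mathrm{Crit}(Z)$ is $\mathsf{EF}$-complete for the Poincaré valley.*

This follows from Theorems 3.2, 3.3 and 4.1.

## 3 Upper Bounds

### 3.1 Collapsing the grid

Order the grid points by placing those in $Z$ first and sorting the rest by computed value. Break ties lexicographically. A *cube* is a cell of the grid of any dimension. It is *low* if all its vertices lie in $Z$.

Call a grid point $v\notin Z$ *regular* if there is a coordinate step $e$, of length $L^{-3}$, such that:

- the point $v-e$ is later than $v$ or outside the box;
- for every cube $Q$ orthogonal to $e$ with last vertex $v$, the cube $Q+e$ lies in the box and all its vertices precede $v$.

Regularity is decidable in polynomial time.

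**Lemma 3.1.** *An irregular grid point outside $Z$ is a solution.*

*Proof.* Suppose $v\notin Z$ and $|\nabla f(v)|>1/L$. Some step $e$ has $\nabla f(v)\cdot e<-L^{-4}/\sqrt n$. For every $v'$ within $\sqrt nL^{-3}$ of $v$,

$$f(v'+e)-f(v')\le -L^{-4}/\sqrt n+(\sqrt n+1)L^{-5}<-4L^{-6}.$$

Taking $v'=v-e$ gives the first condition. A vertex $v'$ no later than $v$ has $f(v')\le f(v)+2L^{-6}$, so $v'+e$ precedes $v$. Finally, $e$ cannot point out of the box at $v$, because $f=|x|^2$ near its boundary. ∎

For regular $v$, fix the first such $e$. The cubes with last vertex $v$ split into pairs $(Q,Q^+)$, where $Q$ is orthogonal to $e$ and $Q^+=Q+[0,1]e$. We call $Q$ *free* and $Q^+$ its *partner*.

List the cubes by last vertex, and list the pairs at one vertex by dimension. A facet of $Q^+$ other than $Q$ either omits $v$ or is the partner of a facet of $Q$. Hence it precedes the pair $(Q,Q^+)$. Positions in the list are encoded by integers of polynomial length, with unused integers treated as dummy entries.

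We also need to transfer the topology of $Z$ to the grid. Fix a dyadic *coarse grid*, independent of the instance. Choose it fine enough that some union $Z'$ of its cubes is a neighborhood of $Z$ that retracts onto $Z$, and that the loop or cycle used below has a representative on the coarse grid inside $Z$. Low cubes lie in $Z'$. Rounding coordinates down to the coarse grid maps each of them onto a cube of $Z'$. Any fixed cocycle on $Z'$ therefore pulls back to a polynomial-time cocycle on the low cubes.

### 3.2 The fundamental group

**Theorem 3.2 (Homotopy Theorem).** *If $Z$ is a connected valley and $\pi_1(Z)$ has a nontrivial finite quotient, then $\mathrm{Crit}(Z)\in\mathsf{EF}$.*

*Proof.* Let $\Gamma$ be the quotient. It gives a labelling $c_0$ of the oriented low edges by elements of $\Gamma$ under which every low square is *flat*, meaning that the product around it is $1$. There is also a coarse loop $\gamma\subset Z$ whose product is not $1$.

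We write down an instance of $\mathrm{Error}_w$. An element of $\Gamma$ is a constant number of bits, and a group operation is a constant number of definitions. Define a label $c$ for each edge, in the order of the list. A low edge gets its label from $c_0$. A free edge gets the label that makes its partner flat. Every other edge gets $1$.

Next claim, in order, that each square is flat. For low squares and partners this follows from the definitions. For a free square it follows from the flatness of the other five facets of its partner. The remaining squares have an irregular last vertex, and their claims cite no premises.

Now define $g(v)\in\Gamma$ for each vertex. At the least corner of the box put $g=1$. Elsewhere put $g(v)=g(v^-)c(v^-,v)$, where $v^-$ is obtained by lowering the last non-minimal coordinate of $v$ by one step. For every positively oriented edge, in lexicographic order, claim

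$$g(v')=g(v)c(v,v').$$

Either this is the definition of $g(v')$, or it follows from the claim for the parallel edge at $v^-$, one flat square, and the definitions of $g(v)$ and $g(v')$.

Finally, walk along the vertices $\gamma_k$ of $\gamma$, claiming $g(\gamma_k)=g(\gamma_0)a_k$. Here $a_k$ is the product of the first $k$ labels, which can be read from the coarse grid. Returning to $\gamma_0$ gives a contradiction. Only the claims with an irregular last vertex can be invalid, so Lemma 3.1 finishes the reduction. ∎

### 3.3 Homology

With abelian labels the same recursion is linear, and it can be solved by repeated squaring.

**Theorem 3.3 (Homology Theorem).** *If the valley $Z$ is not acyclic, then $\mathrm{Crit}(Z)\in\mathsf{FREGE}$.*

*Proof.* We prove in $U^1_2$ that some grid point outside $Z$ is irregular. This theory handles exponentially long arrays. It has induction for bounded first-order properties of given arrays, and induction of polynomial length for assertions that arrays exist. It defines sums of arrays and proves the laws of summation, hence the ring laws for matrices over a fixed finite field (see Krajíček, 1995). We may also assume true universal polynomial-time statements about the grid, by accepting counterexamples to them as additional outputs.

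For some prime $\ell$ and some $k\ge0$, the reduced cohomology of $Z$ over $\mathbb F_\ell$ is nonzero in degree $k$. So there are a $k$-cocycle $c_0$ on the low cubes and a coarse $k$-cycle $\gamma$ in $Z$ such that $\langle c_0,\gamma\rangle\ne0$ and $\gamma=\partial\beta$ for a coarse chain $\beta$ in the box. The pairing has boundedly many nonzero terms, so the theory can evaluate it. Extend $c_0$ by zero.

Suppose that all grid points outside $Z$ are regular. We seek a $k$-cochain $c$ that equals $c_0$ on low cubes, vanishes on $k$-dimensional partners, and has $\delta c(Q^+)=0$ for each free $k$-cube $Q$. These conditions read

$$(I-A)c=c_0,$$

where $A$ is strictly lower triangular with polynomial-time entries. Start with $A_0=A$, and put

$$A_{i+1}=A_i^2,\qquad c_{i+1}=(I+A_i)c_i.$$

Induction of polynomial length gives these arrays with three properties: $A_i$ commutes with $A$; its nonzero entries lie at least $2^i$ places below the diagonal; and $(I-A)c_i=(I-A_i)c_0$. After polynomially many steps $A_i=0$, and we obtain $c$.

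Now $\delta c$ vanishes on low cubes and on partners. It vanishes on free cubes by induction along the list, using $\delta\delta c(Q^+)=0$. Thus

$$\langle c_0,\gamma\rangle=\langle c,\partial\beta\rangle=\langle\delta c,\beta\rangle=0,$$

a contradiction. Lemma 3.1 and the theorem of Beckmann and Buss complete the proof. ∎

## 4 Hard Landscapes

**Theorem 4.1 (Hardness Theorem).** *Let $U\subset\mathbb R^d$ be a non-contractible acyclic valley, with stabilization $Z\subset\mathbb R^n$, where $n\ge7d+7$. For every $w$, $\mathrm{Error}_w$ reduces to $\mathrm{Crit}(Z)$.*

Multiplying $F$ by a constant and rescaling the added coordinates, we assume that $F$ has no critical value in $[0,9]$. A polyhedral approximation of $\{F\le 11/2\}$ gives a simplicial complex $N\subset\mathbb R^d$ with rational vertices, homeomorphic to $U$, such that

$$\{F\le5\}\subset\operatorname{int}N,\qquad N\subset\{F<6\}.$$

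Put $G=\pi_1(N)$. Since $N$ is acyclic, $G$ is perfect, and $H_2(G)=0$ by Hopf's theorem.

### 4.1 Logic in the fundamental group

For a finite set $T$ of Boolean variables, let $G[T]$ be the group of all functions $\{0,1\}^T\to G$. For a set $A$ of assignments, let $g^A$ equal $g$ on $A$ and $1$ elsewhere. Then

$$[g^A,h^B]=[g,h]^{A\cap B}.\tag{2}$$

Fix finitely many generators $g_i$ of $G$, represented by based edge loops in $N$. By (2) and perfectness, $G[T]$ is generated by the constants $g_i$ and the elements $g_i^{\{z=1\}}$ for $z\in T$. For each size $|T|\in\{1,2,3\}$, fix a finite presentation on these generators.

Build a complex $X(T)$ from $N$ as follows. Add a loop for each $g_i^{\{z=1\}}$ with $z\in T$. Then, for each $S\subseteq T$ with $1\le|S|\le3$, attach a disc along each relator of $G[S]$. The next lemma shows that these relations among triples of variables are enough.

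**Lemma 4.2.** *The natural map $\pi:\pi_1X(T)\to G[T]$ is an isomorphism.*

*Proof.* The map is onto. The group $H=\pi_1X(T)$ receives compatible homomorphisms from the groups $G[S]$ with $|S|\le3$. Their images generate $H$, so $H$ is perfect.

For $z\in T$ and $a\in\{0,1\}$, let $H_{z,a}$ be generated by the images of the functions in $G[\{z,z'\}]$ supported on $\{z=a\}$, as $z'$ ranges over $T$. Together, $H_{z,0}$ and $H_{z,1}$ generate $H$. They commute, because a generator of one and a generator of the other have disjoint supports in a common $G[\{z,z',z''\}]$.

Let $\bar H$ be $H$ modulo its center. By Grün's lemma, $\bar H$ has trivial center. Therefore

$$\bar H=\bar H_{z,0}\times\bar H_{z,1},$$

and each factor is the centralizer of the other. Write $e_{z,a}$ for the projections. The projections of a direct product preserve centralizers. So each $e_{z,a}$ preserves each $\bar H_{z',a'}$, and all the projections commute.

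For an assignment $\alpha$, put $e_\alpha=\prod_z e_{z,\alpha(z)}$. Every $\bar h\in\bar H$ is the product of the elements $e_\alpha(\bar h)$.

Regard the value $\pi(h)(\alpha)\in G$ as a constant in $H$. Then

$$e_\alpha(\bar h)=e_\alpha\big(\overline{\pi(h)(\alpha)}\big).$$

Indeed, both sides are homomorphisms in $h$. They agree on a generator depending only on $z$, since that generator differs from its value at $\alpha$ by a function supported on $\{z\ne\alpha(z)\}$.

Thus $\pi(h)=1$ implies $\bar h=1$, so $\ker\pi$ is central. The five-term exact sequence now contains

$$H_2(G[T])\to\ker\pi\to H_1(H).$$

The left group vanishes by the Künneth formula, and the right group vanishes by perfectness. ∎

For a constraint $C$ on a set $S$ of variables, let $D(C)$ be a set of discs attached along words for the elements $g_i^{\{\alpha\}}\in G[S]$, where $\alpha$ violates $C$. By (2), for $T\supseteq S$ these words normally generate all functions supported on violating assignments. Hence, whenever $T$ contains the variables involved,

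$$\pi_1\big(X(T)\cup D(C_1)\cup\dots\cup D(C_k)\big)=G^{\{\alpha\in\{0,1\}^T:\ \alpha\text{ satisfies }C_1,\dots,C_k\}}.\tag{3}$$

**Proposition 4.3.** *An instance of $\mathrm{Error}_w$ determines simplicial complexes $N=K_0\subseteq K_1\subseteq\dots\subseteq K_J$ of dimension $d$, with $J$ exponential, such that:*

1. *Simplices have names of polynomial length. The faces of a simplex, and the step at which it appears, are computable in polynomial time.*
2. *Each step $j$ is either* faulty, *in which case it identifies an invalid claim, or has a piecewise linear retraction $\rho_j:K_j\to K_{j-1}$.*
3. *The inclusion $N\to K_J$ extends to a piecewise linear map $\iota:\mathbb R^d\to K_J$ that is constant outside a fixed cube.*

*In barycentric coordinates these maps are computable in polynomial time, and their Lipschitz constants on simplices are uniformly bounded.*

*Proof.* At each non-faulty step we enlarge a connected subcomplex $A\subseteq K_{j-1}$ of bounded size to a complex $A'$, by adding loops and discs, so that $\pi_1A\to\pi_1A'$ is an isomorphism. Then $A'$ retracts onto $A$: send each new loop to a homotopic loop in $A$ and fill in the discs. We extend this retraction by the identity.

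First process the variables in order. Let $C$ be the definition of $z$, and let $T$ consist of $z$ and its inputs. Enlarge $X(T\setminus\{z\})$ to $X(T)\cup D(C)$. This is an isomorphism on $\pi_1$ by (3).

Next take, one at a time, the remaining sets $S$ consisting of $z$ and at most two earlier variables. Attach the relator discs of $S$ to

$$A=X(T)\cup D(C)\cup X\big((S\cup T)\setminus\{z\}\big).$$

By van Kampen's theorem and Lemma 4.2, $\pi_1A=G[(S\cup T)\setminus\{z\}]$, with $z$ interpreted by its definition. Substituting the definition is a homomorphism from $G[S]$ to this group. So the attaching loops are already null-homotopic.

Then process the claims in order, attaching $D(C)$ for each claim $C$. The step is faulty if $C$ is invalid. Otherwise let $T$ contain the variables of $C$ and its premises, and let $A$ be $X(T)$ together with the discs of the premises. By (3), the attaching loops are null-homotopic in $A$.

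The discs of the final claim kill the generators of $G$, so their union with $N$ is simply connected. By obstruction theory, a map from an acyclic complex to a simply connected space is null-homotopic. The homotopy extension property now gives $\iota$.

Triangulate each added loop and disc by a fixed rule, using new vertices. Name each simplex by its cell and its position in that cell. Only finitely many pairs $(A',A)$ occur up to isomorphism. By relative simplicial approximation we may fix rational piecewise linear maps for all of them, and for $\iota$, once and for all. This gives the computational assertions. ∎

### 4.2 Tubes and a plateau

Call a smooth function, or an indexed family of them, *effective* if two conditions hold. It can be evaluated to $k$ bits in time polynomial in $k$ and the length of the instance. It and its first two derivatives are exponentially bounded on the region where it is used. All our cutoff functions are effective ones assembled from $e^{-1/x}$.

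The first of the next two propositions replaces the complexes by smooth tubes. The second depends only on $Z$. Both are proved in Appendix A.

Put $m=3d+2$, and let $\operatorname{pr}:\mathbb R^m\to\mathbb R^d$ be projection onto the last $d$ coordinates.

**Proposition 4.4.** *Fix $c>0$. There are numbers $0<2r\le\Delta\le c/(2J+2)$, with $1/r$ exponentially bounded, and effective maps*

$$a_j:\mathbb R^m\to[0,1],\qquad \sigma_j:\mathbb R^m\to\mathbb R^m,\qquad\tilde\iota:\mathbb R^d\to\mathbb R^m.$$

*The $a_j$ have exponentially bounded supports. Say that $y$ is* deep in *$a_j$ if $a_j=1$ on the closed ball of radius $r$ about $y$. Then:*

1. *Every $\tilde\iota(p)$ is deep in $a_J$. For $p\in N$, it is deep in $a_0$ and $|\operatorname{pr}\tilde\iota(p)-p|\le r$.*
2. *Suppose step $j$ is not faulty. If $a_j(y)>0$, then $\sigma_j(y)$ is deep in $a_{j-1}$. If $a_0(y)>0$, then $\sigma_j(y)$ is deep in $a_0$ and $|\sigma_j(y)-y|\le\Delta-r$.*
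3. *If $a_0(y)>0$, then $\operatorname{pr}y$ is within $c$ of $N$.*

Write points of $\mathbb R^n$ as

$$x=(p,s,u,v)\in\mathbb R^d\times\mathbb R\times\mathbb R^2\times\mathbb R^{n-d-3},$$

and note that $n-d-3\ge2m$. Put $q=(p,s)$ and $E(q)=F(p)+s^2$. Fix $s_0\ge2$ with $F+(s_0-2)^2\ge4$ everywhere. Fix $B>s_0+1$ such that $|p|,|s|<B$ on $\{E\le9\}$.

**Proposition 4.5.** *There is a fixed effective function $\Phi:\mathbb R^n\to\mathbb R$ with $\{\Phi\le0\}=Z$ and $\Phi=|x|^2$ outside a ball, whose critical points outside $\operatorname{int}Z$ form the plateau*

$$\Pi=\{E\ge4,\ \ |p|\le B,\ \ |s|\le B,\ \ 2\le|u|\le4,\ \ |v|_\infty\le1\}.$$

*Near $\Pi$,*

$$\Phi=\phi(E)+\psi(|p|)+\psi(|s|)+P(|u|)+\sum_iW(|v_i|),\tag{4}$$

*where $\phi,\psi,W$ are nondecreasing, and are constant on $[4,\infty)$, $[0,B]$ and $[0,1]$, respectively.*

### 4.3 A staircase around the circle

The plateau is symmetric under rotation of $u$. We will perturb it so that one can always descend while going around this circle, except at faulty steps.

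Let $Y=(y,y')=D\cdot(v_1,\dots,v_{2m})\in\mathbb R^m\times\mathbb R^m$, for an exponential scale $D$ chosen below. Put

$$\Omega=\{(q,Y):E\ge3,\ \ |p|,|s|\le B+1,\ \ |Y|_\infty\le2D\}.$$

A vector $\xi$ at a point of $\Omega$ is *admissible* if, to first order, it does not increase $E$ when $E<4$, $|p|$ when $|p|>B$, $|s|$ when $|s|>B$, or $|Y_i|$ when $|Y_i|>D$. No term of (4) increases along an admissible vector.

**Lemma 4.6 (Staircase Lemma).** *There are exponentially bounded $D$ and $T$, and an effective function $h(t,q,Y)$ of period $T$ in $t$, with the following property. Each faulty step is assigned a unit interval of $t$, from which the step can be computed. For all other $t$, at every point of $\Omega$, some admissible $\xi$ of exponentially bounded length satisfies*

$$\partial_th+\xi\cdot\nabla h\le-\frac1{4T}.$$

*Proof.* Call a path of functions $k_\tau(q,Y)$, $0\le\tau\le1$, a *descent* if, at every time and every point of $\Omega$, some admissible $\xi$ of exponentially bounded length satisfies

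$$\partial_\tau k+\xi\cdot\nabla k\le0.$$

We do not require $\xi$ to be continuous. We will join a function $k$ to $k+\frac14$ by paths that are descents except at faulty steps. Two kinds of descent do most of the work.

*Lowering.* If $k'\le k$ on $\Omega$, then linear interpolation from $k$ to $k'$ is a descent, with $\xi=0$.

*Transport.* Call a map *elementary* if it replaces one block $\zeta\in\{p,s,y,y'\}$ by $a\zeta+b$, where the scalar $a>0$ and the vector $b$ depend only on the other blocks. The straight line from the identity to such a map consists of diffeomorphisms with explicit inverses. Push $k=-\chi$ forward along this path, where $\chi\ge0$. Take $\xi$ to be the velocity where the transported $\chi$ is positive. Elsewhere its gradient and time derivative vanish, and we take $\xi=0$. So transport is a descent if the velocity is admissible where the transported $\chi$ is positive.

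We choose $D$ larger than $|Y|_\infty$ on all the supports occurring in Stages 1 and 2. Then every transport that moves only $Y$ is a descent.

**Stage 1: follow the proof.** Choose cutoffs with values in $[0,1]$ as follows.

| Cutoff | Equal to $1$ when | Equal to $0$ when |
|---|---|---|
| $\omega(q)$ | $\max(\lvert p\rvert,\lvert s\rvert)\le B+1$ | $\max(\lvert p\rvert,\lvert s\rvert)\ge B+2$ |
| $\nu(p)$ | $F(p)\le5$ | $p\notin N$ |
| $b(y)$ | $\lvert y\rvert\le r/2$ | $\lvert y\rvert\ge r$ |
| $b_j(p)$ | $\lvert p\rvert\le(2J-2j+1)\Delta$ | $\lvert p\rvert\ge(2J-2j+2)\Delta$ |

Define

$$\chi_*=\omega(q)\,b(y)\,b(y'),$$

$$\chi_j=\omega(q)\,b(y')\big[(1-\nu(p))\,a_j(y)+\nu(p)\,a_0(y)\,b_j(\operatorname{pr}y-p)\big].$$

Start at $-\chi_*$ and transport by $y\mapsto y+\tilde\iota(p)$. By Proposition 4.4(1), we may then lower to $-\chi_J$. For $j=J,\dots,1$, transport by

$$\mathcal H_j(y,y')=(\sigma_j(y)+\delta y',\,-\delta y),$$

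and then interpolate linearly to $-\chi_{j-1}$. Here $\delta\in(0,1)$ is exponentially small, with $\delta|y|\le r/2$ on the supports of the $a_j$. The map $\mathcal H_j$ is a composition of five elementary maps: first $y'\mapsto\delta y'+\sigma_j(y)$, then three shears that send $(y,y')$ to $(y',-y)$, and last $y'\mapsto\delta y'$.

Suppose step $j$ is not faulty. By Proposition 4.4(2), $\mathcal H_j$ maps the set where $b\,a_j>0$ into the set where $b\,a_{j-1}=1$. It also maps the set where $b\,a_0b_j>0$ into the set where $b\,a_0b_{j-1}=1$, since there it moves $y$ by at most $\Delta$. As $q$ is unchanged,

$$\chi_j\circ\mathcal H_j^{-1}\le\chi_{j-1},$$

so the interpolation is a lowering. If step $j$ is faulty, we assign this interpolation to it.

**Stage 2: move into the valley.** Where $\chi_0>0$, the point $\operatorname{pr}y$ is within $c$ of $N$. It is also within $c$ of $p$ if $F(p)\le5$.

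Let $\lambda(p)\in[0,1]$ equal $0$ for $F\le4$ and $1$ for $F\ge5$. Let $\mu(s)\in[0,1]$ equal $0$ for $s\le s_0-2$ and $1$ for $s\ge s_0-1$. Transport successively by

$$s\mapsto\delta s+(1-\delta)s_0\lambda(p),\qquad p\mapsto p+(1-\delta)\mu(s)(\operatorname{pr}y-p),\qquad s\mapsto\delta s.$$

The first map moves $s$ toward a point of $[0,s_0]$, and toward $0$ when $E<4$. The second acts only where $E\ge4$, and moves $p$ toward a point of norm less than $B$. The third moves $s$ toward $0$. So all three velocities are admissible.

A point of the support with $F(p)\ge5$ is first lifted to $s\ge s_0-1$, and then its $p$ is carried to within $O(\delta)$ of $\operatorname{pr}y$. For any other point, $p$ starts in $N$ and moves by at most $c$. Thus, for a small constant $c$ and small $\delta$, the resulting function $-\chi_{\rm end}$ is supported in $\{E<7\}$.

**Stage 3: reset.** Put $g(E)=\exp(1-1/(8-E))$ for $E<8$, and $g=0$ otherwise. Then $0\le g<3$, $g\ge1$ for $E\le7$, and $g\le25|g'|$ for $E\ge3$. Consider

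$$k_{a,a'}=-a\,g(E)+a'|Y|^2-\tfrac14.$$

For $(a,a')=(1,\,1/(32mD^2))$, this function is at most $-\chi_{\rm end}$ on $\Omega$, so we lower to it. Next move $(a,a')$ linearly to $(1/12,\,4/r^2)$. With $\xi=-\Lambda(\mathbf 1_{E<8}\nabla E,\,Y)$, which is admissible,

$$\partial_\tau k+\xi\cdot\nabla k\le g+\frac4{r^2}|Y|^2-\Lambda\big(a|g'|\,|\nabla E|^2+2a'|Y|^2\big).$$

Since $|\nabla E|$ is bounded below on $\{3\le E\le8\}$, an exponentially bounded $\Lambda$ makes the right side nonpositive.

The function we reach is at least $-\frac12$ everywhere, and at least $\frac12$ where $|Y|\ge r/2$. On $\Omega$ we have $\chi_*=1$ where $|Y|\le r/2$. So we may lower to $-\chi_*+\frac14$.

Finally, concatenate these $T=O(J)$ paths, reparametrizing each to be stationary near its endpoints. This gives an effective $k_t$ for $0\le t\le T$, with $k_T=k_0+\frac14$. The function $h=k_t-t/(4T)$ extends smoothly with period $T$ and has the required property. ∎

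*Proof of Theorem 4.1.* Let $t$ be $T/(2\pi)$ times the polar angle of $u$. Fix a cutoff $\beta$ that equals $1$ on an open neighborhood $O$ of $\Pi$. Take its support so close to $\Pi$ that on it (4) holds, $\Phi>0$, $|u|\ge1$ and $(q,Y)\in\Omega$. Put

$$f=\Phi+\kappa\,\beta\,h(t,q,Y).$$

Outside $O\cup\operatorname{int}Z$ we have $|\nabla\Phi|\ge c_0$ for a constant $c_0>0$. Choose $\kappa>0$ exponentially small so that $\{f\le0\}=Z$ and $\kappa|\nabla(\beta h)|\le c_0/2$. Then $|\nabla f|\ge c_0/2$ outside $O\cup\operatorname{int}Z$.

Consider a point of $O$ whose angle is not assigned to a faulty step. Along the vector $\partial_t+\xi$ of Lemma 4.6, the derivative of $\Phi$ is nonpositive, so the derivative of $f$ is at most $-\kappa/(4T)$. This vector has exponentially bounded length. Hence $1/|\nabla f|$ is exponentially bounded at the point.

Since $f$ is effective, an exponentially large $L$ makes it an instance of $\mathrm{Crit}(Z)$, with $1/L$ below both gradient bounds. Every solution then has an angle assigned to a faulty step. Computing that angle approximately and testing the adjacent steps gives an invalid claim. ∎

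## 5 Implications

### 5.1 Saddle search

The class $\mathsf{FREGE}$ contains $\mathsf{PLS}$, $\mathsf{PPA}$ and $\mathsf{PPP}$ (Thapen, 2024). So local search, Nash equilibrium and collision finding all reduce to finding a point of small gradient outside the Poincaré valley. No condition on the index of that point is needed.

Our reductions use the input circuit only as a black box. Relative to oracles, $\mathsf{PPA}\not\subseteq\mathsf{PLS}$ (Morioka, 2001), and $\mathsf{PPA}$ and $\mathsf{PPP}$ are incomparable (Beame et al., 1998). Hence the problems of Theorem 4.1 have no black-box reduction to any of these three classes. In particular, they cannot be solved by a black-box method whose states have polynomial size, whose steps take polynomial time, and whose convergence is certified by a polynomial-time merit function. This remains true if the method may take exponentially many steps.

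### 5.2 Morse homology

The critical points that Morse homology misses can be unavoidable. Unless $\mathsf{FREGE}=\mathsf{EF}$, finding them does not reduce to $\mathrm{Crit}(Z')$ for any valley $Z'$ with nontrivial homology, in any fixed dimension.

Under the same assumption, a sufficiently stabilized, connected, non-contractible valley with residually finite fundamental group gives an $\mathsf{EF}$-complete problem *if and only if* it is acyclic.

### 5.3 Proof complexity

Whether extension variables add power to Frege proofs is a long-standing question. For search problems, the Completeness Theorem makes it equivalent to a question about one domain: $\mathsf{FREGE}=\mathsf{EF}$ exactly when the critical point problem of the Poincaré valley lies in $\mathsf{FREGE}$.

## 6 Conclusion

We have placed every homological instance of (1) in the Frege class, and shown that every acyclic instance is hard for extended Frege after stabilization. These are worst-case results for circuit-defined losses at exponentially small tolerance, and they make no claim about a particular network architecture. We have not optimized the dimension $7d+7$. The exact complexity remains open for acyclic valleys whose fundamental group has no nontrivial finite quotient.

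## A Deferred Proofs

**Proof of Proposition 4.4.** Subdivide $K_J$ barycentrically. Color each new vertex by the dimension $i\in\{0,\dots,d\}$ of the simplex it represents, and encode its name by an integer $\ell\in[1,M]$, with $M$ exponential. Each simplex has at most one vertex of each color. Send a vertex to

$$(e_i,\ \ell e_i,\ p)\in\mathbb R^{d+1}\times\mathbb R^{d+1}\times\mathbb R^d=\mathbb R^m,$$

where $p$ is its position if it lies in $N$, and $p=0$ otherwise. Extending linearly embeds $K_J$ in $\mathbb R^m$, and $\operatorname{pr}$ identifies $K_0$ with $N$.

For $0<\varepsilon<1/(20M(d+1))$, define a partial map $\pi_\varepsilon$ on points $y=(\theta,\eta,p)$. Keep the colors with $\theta_i>8M\varepsilon$, and for each take the vertex whose number is nearest to $\eta_i/\theta_i$. If these vertices span a simplex, let $\pi_\varepsilon(y)$ be its point with barycentric coordinates proportional to $\theta_i-8M\varepsilon$.

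Suppose $|y-y^*|\le\varepsilon$ with $y^*\in K_J$. Each kept color occurs in the smallest simplex containing $y^*$, say with number $\ell_i$, and

$$|\eta_i/\theta_i-\ell_i|\le\frac{(M+1)\varepsilon}{8M\varepsilon}\le\frac14.$$

So the correct vertex is chosen. The weights $(\theta_i-8M\varepsilon)_+$ differ from the barycentric coordinates of $y^*$ by at most $9M\varepsilon$. Hence, for some $C=O(M^2)$, the map $\pi_\varepsilon$ is defined and $C$-Lipschitz on the $\varepsilon$-ball about $y^*$. It takes that ball into the smallest closed simplex containing $y^*$, and to within $C\varepsilon$ of $y^*$.

To *smooth a function $\varphi$ at scale $\varepsilon$*, form $\sum_g\varphi(g)\psi_g$. Here $(\psi_g)$ is a fixed periodic partition of unity, rescaled so that $\psi_g$ is supported within $\varepsilon$ of the grid point $g$. The value at $y$ is a convex combination of boundedly many values of $\varphi$ within $\varepsilon$ of $y$. The result is effective if $\varphi$ is computable in polynomial time at grid points and $1/\varepsilon$ is exponentially bounded.

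Put $R=(3C+4)r$ and $\Delta=(2C+3)R$. Choose $r$ small enough that $\Delta\le c/(2J+2)$ and $2R<1/(20M(d+1))$.

Let $a_j$ be the smoothing at scale $r$ of the indicator of the following condition on $g$: the point $\pi_{3r}(g)$ is defined, lies in $K_j$, and is within $3(C+1)r$ of $g$. Then $a_j=1$ within $2r$ of $K_j$, and $a_j=0$ farther than $R$ from $K_j$. This gives (3), and shows that points within $r$ of $K_j$ are deep in $a_j$.

Let $\tilde\iota$ be a smoothing of $\iota$ that is uniformly within $r$ of it. This gives (1).

For a faulty step put $\sigma_j=0$. Otherwise smooth $\rho_j\circ\pi_{2R}$, using the value $0$ where it is undefined. This map has an exponentially bounded Lipschitz constant on the $2R$-ball about each point of $K_j$. So at an exponentially small scale, $\sigma_j(y)$ is within $r$ of $\rho_j(\pi_{2R}(y))\in K_{j-1}$ whenever $y$ is within $R$ of $K_j$.

If $y$ is within $R$ of $K_0$, then $\pi_{2R}(y)$ lies in $K_0$ and is fixed by $\rho_j$. In that case $\sigma_j(y)$ is within $r$ of $K_0$, and

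$$|\sigma_j(y)-y|\le r+2CR+R\le\Delta-r.$$

This gives (2). ∎

**Proof of Proposition 4.5.** Choose effective functions of one variable as follows.

- $\psi=0$ on $[0,B]$, $\psi'>0$ beyond $B$, and $\psi\to\infty$.
- $W=0$ on $[0,1]$, $W'>0$ beyond $1$, and $W(t)=t^2$ for large $t$.
- $P(t)=1-t^2$ near $0$, $P'<0$ on $(0,2)$, $P=0$ on $[2,4]$, $P'>0$ beyond $4$, and $P(t)=t^2$ for large $t$.
- $\alpha$ takes values in $[0,1]$, with $\alpha=1$ on $(-\infty,1]$ and $\alpha=0$ on $[2,\infty)$.
- $\phi(t)=t$ for $t\le\frac12$, $\phi'>0$ below $4$, and $\phi=\phi_\infty$ on $[4,\infty)$. Also $\phi_\infty\ge\phi(2)+4$, and $\phi'$ is sufficiently large on $[1,2]$.

Define

$$\Psi=\phi(E)+\psi(|p|)+\psi(|s|)+\alpha(E)\big(|u|^2+|v|^2\big)+(1-\alpha(E))\Big(P(|u|)+\sum_iW(|v_i|)\Big).$$

Then $\{\Psi\le0\}=Z$. The two expressions interpolated by $\alpha$ have bounded difference. So on $\{0\le E<4\}$, the gradient $\nabla_q\Psi$ is a positive multiple of $\nabla E\ne0$. Critical points with $E<0$ have $u=v=0$ and lie in $\operatorname{int}Z$. Those with $E\ge4$ form $\Pi$, at level $\phi_\infty$, and a set with $u=0$, at level $\phi_\infty+1$. We must remove the latter set.

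Let $Z_+=\{\Psi\le\phi_\infty+\frac12\}$. We show that $Z_+$ is contractible. Shrinking $v$ retracts it onto its slice $v=0$. The slice lies over the star-shaped set $\{\psi(|p|)+\psi(|s|)\le\frac12\}$. Over each point of that set, the allowed values of $|u|$ form an interval containing $2$, and this interval contains $0$ when $E\le2$.

Cover the slice by its open subsets $\{E<4\}$ and $\{u\ne0\}$. The first is homotopy equivalent to $U$: decrease $E$ along its gradient to at most $2$, and then shrink $u$. The second is homotopy equivalent to $S^1$, and the intersection to $U\times S^1$, by moving $|u|$ to $2$. The inclusions correspond to the two projections. Therefore

$$Z_+\simeq U*S^1\simeq\Sigma^2U.$$

This space is simply connected and acyclic, hence contractible.

Next add a small multiple of $|v|^2$ and a small generic function of $(q,u)$ to $\Psi$. The result is a Morse function whose critical points have $v=0$ and index at most $d+3$. So $Z_+$ has a handle decomposition with indices at most $n-3$. Turning it upside down shows that $\partial Z_+$ is connected and $\pi_1(\partial Z_+)\cong\pi_1(Z_+)=1$.

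Let $V$ be the region between $\partial Z_+$ and a large sphere. By van Kampen's theorem and excision, $V$ is simply connected and $H_*(V,\partial Z_+)=0$. The h-cobordism theorem says that a compact simply connected cobordism of dimension at least six, with simply connected ends and vanishing homology relative to one end, is a product (Milnor, 1965, Theorem 9.1). Hence $\Psi|_{Z_+}$ extends to a smooth function that equals $|x|^2$ outside a large ball, and is positive and without critical points outside $Z_+$.

Only a compact shell, disjoint from $Z\cup\Pi$, lacks an effective formula. Approximate the extension in $C^1$ near this shell by a fixed rational polynomial, and patch it in with an effective cutoff. A close enough approximation creates no zeros or critical points. The result is $\Phi$. ∎
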